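\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ot}{\otimes}

\begin{document}

\title{A reverse Shannon theorem for noisy resources:\\
simulating one quantum channel by another with ebits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the quantum reverse Shannon theorem, parties who share
entanglement-embezzling states can use one quantum channel to simulate
another at the ratio of the entanglement-assisted capacities. With
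ordinary ebits and general inputs this ratio is not always attainable.
We determine the optimal rate for every pair of finite-dimensional
channels, assuming that the resource channel has nonzero capacity, that
ebits are unlimited, and that no other communication is allowed. The
answer is single-letter, and it covers both ordinary and coherent
feedback simulations. We also find the limit of the optimal worst-case
fidelity at all but countably many rates. It is the value of a zero-sum
game defined by one use of each channel. Two consequences distinguish
ebits from embezzling states. Converting the resource into noiseless
qubits first can be worse than a direct simulation by an unbounded
factor, and no finite list of real parameters determines which channels
can simulate which.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

A coding theorem turns a noisy channel into a noiseless one, and a
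reverse Shannon theorem does the opposite. Both are cases of one
question: how many uses of a channel $\cM$ are needed per simulated use
of a channel $\cN$? When the sender Alice and the receiver Bob may share
any entangled state, the answer is $C_E(\cN)/C_E(\cM)$, where $C_E$ is
the entanglement-assisted classical capacity. This follows from the
coding theorem of \cite{BSST} and the quantum reverse Shannon theorem
(QRST) of Bennett, Devetak, Harrow, Shor and Winter \cite{BDHSW}, proved
in another way by Berta, Christandl and Renner \cite{BCR}.

On general inputs, however, the QRST relies on embezzling states
\cite{vDH}. Different inputs consume different amounts of entanglement.
If the entanglement is supplied as ebits, the number left over can reveal
which input was present and so decohere a superposition. This is the
problem of entanglement spread \cite{HW,Harrow}. Part (d) of the QRST
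\cite[Theorem 3]{BDHSW} gives the resulting cost of a feedback
simulation. Part (e) treats ordinary simulations, by a condition that
involves arbitrarily many channel uses and all ways of dividing their
environment. In both parts the communication resource is noiseless.

Much of the later work refines the theorem with unrestricted
entanglement. It gives the error exponent below a critical rate
\cite{LY}, the second-order term \cite{BC} and the strong converse
exponent \cite{LLL}. Other work treats sources with a mixed reference
\cite{KL}, and channel interconversion with non-signalling assistance
\cite{OB}. These results do not give the rate at which one noisy channel
simulates another using ebits. That rate cannot be found by composing a
coding theorem with a simulation theorem, because a noisy channel can
supply entanglement spread as well as require it.

\subsection{Terminology}

All systems are finite-dimensional and logarithms are to base 2. The
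\emph{target} channel $\cN^{A\to B}$ has isometric extension
$U^{A\to BE}$ and complementary channel $\hat\cN^{A\to E}$. Its
\emph{feedback} version $\cN_F$ is the isometry $U$ with $E$ delivered to
Alice. The \emph{resource} channel $\cM^{A'\to B'}$ has isometric
extension $V^{A'\to B'E'}$ and complementary channel $\hat\cM$. Neither
party has access to $E'$.

For an input state $\rho$ let $\ket{\phi_\rho}^{RA}$ be a purification,
with $R\cong A$, and let $\ket{\psi_\rho}=U\ket{\phi_\rho}$. We put
\[
 a(\rho)=H(B)_{\psi_\rho},\qquad
 b(\rho)=H(B|E)_{\psi_\rho}=H(\rho)-H(\hat\cN(\rho)).
\]
These functions are continuous and concave. They satisfy $a\ge b$ and
$a+b=I(R;B)\ge0$, so $C_E(\cN)=\max(a+b)$. The same functions for $\cM$
are written $a'(\sigma)$ and $b'(\sigma)$.

An \emph{ebit-assisted protocol of cost $r$} and block length $n$ starts
with any number of ebits. Alice applies a local operation to her input
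$A^n$ and her halves of the ebits, and uses $\cM$ a total of
$\lfloor rn\rfloor$ times. Bob then applies a local operation. Let $\cT$
be $\cN$ or $\cN_F$. We write $F_n(r)$ for the supremum, over these
protocols, of the smallest squared fidelity between the output of the
protocol and the output of $\cT^{\ot n}$. The minimum is over all inputs,
including those entangled with a reference. As in \cite{DHW,BDHSW}, the
resource inequality
\begin{equation}\label{eq:RI}
 r\langle\cM\rangle+\infty[qq]\ \ge\ \langle\cT\rangle
\end{equation}
means that the diamond-norm error can be made to vanish at every cost
$r'>r$. Equivalently, $F_n(r')\to1$ for every $r'>r$.

We write $\ket{\Phi_k}$ for $k$ ebits. A norm without a subscript is the
Euclidean norm of a vector or the operator norm of an operator.

\subsection{Overview of results}

Assuming $C_E(\cM)>0$, we give a single-letter condition that is necessary
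and sufficient for \eqref{eq:RI}. For forward communication and unlimited
ebits, this extends parts (d) and (e) of the QRST from noiseless
resources to all channels, and it needs no regularization. We also
determine $\lim_n F_n(r)$ for all but countably many $r$.

Both results come from the observation that a simulation leaves two
records behind. One is the state of the environment of $\cM$, and the
other is the number of ebits consumed. A faithful simulation must leave
the same records on any two inputs that the environment of the target
cannot distinguish. Subject to this constraint, Alice is free to choose
her code for $\cM$ coherently as a function of her input. Our coding
theorem uses this freedom, and our converse shows that nothing more is
possible.

\section{Statement of results}

\subsection{Simulation of one channel by another}

\begin{definition}\label{def:serve}
For $\cT=\cN$, a \emph{fibre} is a nonempty set of the form
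$\{\rho:\hat\cN(\rho)=\omega\}$. For $\cT=\cN_F$ there is one fibre,
consisting of all input states.

A \emph{setting} is a pair $z=(\xi,x)$, where $\xi$ is a state on $E'$
and $x\in\mathbb R$. It \emph{serves} $\rho$ at cost $r$ if some input
state $\sigma$ of $\cM$ satisfies
\begin{equation}\label{eq:serve}
 \hat\cM(\sigma)=\xi,\qquad
 a(\rho)\le r\,a'(\sigma)+x,\qquad
 b(\rho)\le r\,b'(\sigma)-x.
\end{equation}
Finally, let
\begin{equation}\label{eq:F}
 F(r)=\inf_p\ \max_z\ p\{\rho:\ z\text{ serves }\rho\text{ at cost }r\},
\end{equation}
where $p$ ranges over the finitely supported probability distributions
whose support lies in one fibre.
\end{definition}

\begin{theorem}[Ebit-assisted simulation of one channel by another]
\label{thm:main}
Let $\cM$ and $\cN$ be finite-dimensional channels with $C_E(\cM)>0$. Let
$\cT$ be $\cN$ or $\cN_F$, and let $r>0$.
\begin{itemize}
\item[(a)] \emph{Arbitrary input, vanishing error:} The inequality
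$r\langle\cM\rangle+\infty[qq]\ge\langle\cT\rangle$ holds if and only if,
for every fibre, some setting serves all members of that fibre at cost
$r$. A finite rate of ebits then suffices.

\item[(b)] \emph{Arbitrary input, optimal fidelity:} The function $F$ is
nondecreasing, and
\begin{equation}\label{eq:main}
 \sup_{0<r_0<r}F(r_0)\ \le\ \liminf_{n\to\infty}F_n(r)\ \le\
 \limsup_{n\to\infty}F_n(r)\ \le\ F(r).
\end{equation}
In particular $F_n(r)\to F(r)$ for all but countably many $r$. Half the
diamond-norm error of any protocol of cost $r$ is at least $1-F(r)-o(1)$.

\item[(c)] \emph{Insufficient resources:} If the condition in (a) fails,
then $F(r)\le 1-1/(|E'|^2+1)$. Moreover, $F(r)=0$ when
$rC_E(\cM)<C_E(\cN)$, and $F(r)>0$ when $rC_E(\cM)>C_E(\cN)$.
\end{itemize}
\end{theorem}

To interpret \eqref{eq:serve}, recall that on the source $\rho^{\ot n}$
the feedback channel is equivalent to $q=\frac12I(R;B)$ qubits and
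$e=\frac12I(E;B)$ ebits per use \cite{Devetak}. Our coordinates are
$a=q+e$ and $b=q-e$. Thus $x$ ebits shift the pair $(a,b)$ by $(x,-x)$,
and a setting specifies the two records described above. In the game
\eqref{eq:F}, one player chooses an input, the other chooses a setting,
and the second player wins if the setting serves the input.

\subsection{Consequences}

The ``clueless Eve'' channel $\cN_d$ of \cite{BDHSW} has input and output
spanned by $\ket0,\dots,\ket d$. Its isometry is
\[
 \ket0\mapsto\frac1{\sqrt d}\sum_{i=1}^d\ket i^B\ket i^E,\qquad
 \ket i\mapsto\ket0^B\ket i^E\quad(1\le i\le d).
\]
All these channels have $C_E=2$, so with embezzling states they are
equivalent.\footnote{The value quoted in \cite{BDHSW} is 1. The value 2
is computed in Sec.~\ref{sec:examples}; note that $\cN_1$ is a noiseless
qubit channel. The discrepancy does not affect the separation proved
there.}

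\begin{corollary}\label{cor:clueless}
The least ebit-assisted cost of a non-feedback simulation of $\cN_d$ by
$\cN_{d'}$ with vanishing error is
\[
 \max_{0\le\theta\le1}\
 \frac{\log\bigl(d^{\theta/2}+d^{-\theta/2}\bigr)}
      {\log\bigl(d'^{\,\theta/2}+d'^{\,-\theta/2}\bigr)}.
\]
\end{corollary}

For $d=d'^2$ this cost is at most 2. Each use of $\cN_{d'}$ is worth one
noiseless qubit, and by the corollary with resource $\cN_1$, simulating
$\cN_d$ takes $\log((d+1)/\sqrt d)>\log d'$ noiseless qubits. Hence
passing through a noiseless channel can lose an unbounded factor.

The introduction of \cite{BDHSW} asks how many parameters are needed to
describe the asymptotic power of a channel. With embezzling states one
parameter suffices. With ebits no finite number does.

\begin{corollary}\label{cor:parameters}
There is no finite list of real-valued functions $f_1,\dots,f_k$ on
finite-dimensional channels such that
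$\langle\cM\rangle+\infty[qq]\ge\langle\cN\rangle$ holds exactly when
$f_s(\cM)\ge f_s(\cN)$ for all $s$.
\end{corollary}

\subsection{Relation to other communication protocols}

If the target is a noiseless qubit channel, part (a) reduces to
$rC_E(\cM)\ge2$. This is the entanglement-assisted capacity theorem
\cite{BSST}.

If the resource is a noiseless qubit channel, a setting is just a number
$x$. It serves $\rho$ when $x\in[a(\rho)-r,\ r-b(\rho)]$. Part (a) then
says that $2r\ge a(\rho)+b(\rho')$ for all $\rho,\rho'$ in a common
fibre. For feedback simulation this recovers the cost
$C_E+\Delta_{\rm sim}$ of \cite{BDHSW}. Below that cost, (b) and (c) give
a trace-distance error of at least $\frac12-o(1)$. This confirms, for
forward communication, a bound suspected in \cite[Sec.~IV-E]{BDHSW}.

Several ingredients of our proof are borrowed. Estimating the environment
of the target, so that coherence is needed only within a fibre, is
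proposed in \cite[Secs.~II-C and IV-D]{BDHSW}. Running clean protocols in
superposition comes from \cite{Harrow,BDHSW}. The two protocols that we
superpose are the father protocol \cite{DHW} and state splitting
\cite{Devetak,ADHW}. We derive them by the decoupling arguments of
\cite{ADHW,Dupuis}, and use post-selection \cite{CKR} as in \cite{BCR}.
Our converse builds on the comparison of Schmidt rank with the largest
Schmidt coefficient \cite{HW,HL}, and on the grouping of Schmidt
coefficients by size, as in \cite{CH}. The loss of fidelity caused by a
variable rate also appears in universal source coding \cite{BL}. The new
steps are the coherent choice among codes for $\cM$ that leave the same
environment, and a converse that extracts a distribution of settings from
an arbitrary protocol.

\section{Simulation of quantum channels by noisy resources}

We collect the standard tools in Sec.~\ref{sec:tools}. The lower bound in
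\eqref{eq:main} is proved in Secs.~\ref{sec:code}--\ref{sec:superpose}.
The upper bound and parts (a) and (c) are proved in
Sec.~\ref{sec:converse}, and the corollaries in Sec.~\ref{sec:examples}.

\subsection{Types and decoupling}\label{sec:tools}

Fix a dimension $d$ and a number $\delta>0$. A quantity is
\emph{negligible} if it decays exponentially in $n$, uniformly in the
states and labels involved. The following facts concern $n$ copies of
$\mathbb C^d$, and $\tau$ denotes any state of one copy.

\emph{Typical projectors.} Let $P$ project onto the eigenvectors of
$\tau^{\ot n}$ with eigenvalues between $2^{-n(H(\tau)+\delta)}$ and
$2^{-n(H(\tau)-\delta)}$. Then $\Tr P\le2^{n(H(\tau)+\delta)}$, and
$\Tr(I-P)\tau^{\ot n}$ is negligible. The Chernoff bound is uniform in
$\tau$ because the exponential moment $\Tr\sqrt\tau$ is at most
$\sqrt d$. A superscript on $P$ indicates the marginal to which it
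belongs.

\emph{Schur--Weyl projectors} (see \cite[Sec.~IV-C]{BDHSW}). There are
$\poly(n)$ orthogonal projectors $\Pi_\lambda$, indexed by partitions of
$n$, that sum to $I$. They commute with all permutations and with all
permutation-invariant operators. With $H_\lambda=H(\lambda/n)$,
\begin{equation}\label{eq:schur}
 \Tr\Pi_\lambda\le\poly(n)\,2^{nH_\lambda},\qquad
 \|X\|\le\poly(n)\,2^{-nH_\lambda}\Tr X
\end{equation}
for every permutation-invariant $X\ge0$ supported on $\Pi_\lambda$. If
$|H_\lambda-H(\tau)|>\delta$, then $\Tr\Pi_\lambda\tau^{\ot n}$ is
negligible.

\emph{Tomography.} Measure each copy with a fixed informationally
complete measurement. Let $Q_t$ be the square root of the POVM element
for the empirical distribution $t$. The $\poly(n)$ operators $Q_t$ are
permutation-invariant, and $\sum_tQ_t^2=I$. The \emph{estimate} $\tau_t$
is a state whose outcome distribution is closest to $t$. By Hoeffding's
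inequality and informational completeness, $\Tr Q_t^2\tau^{\ot n}$ is
negligible if $\|\tau_t-\tau\|_1>\delta$.

\emph{Post-selection} \cite{CKR}. There is a mixture $\zeta$ of tensor
power states such that every permutation-invariant state is at most
$(n+1)^{d^2}\zeta$. Hence, for $X\ge0$ and a uniformly random permutation
$\pi$,
\begin{equation}\label{eq:post}
 \|\mathbb E_\pi\,\pi^\dag X\pi\|\le(n+1)^{d^2}\Tr\zeta X.
\end{equation}
The invariant operators form a space of dimension $\poly(n)$. By
Carath\'eodory's theorem we may therefore write
$\zeta=\sum_ic_i\rho_i^{\ot n}$ with $\poly(n)$ terms.

\emph{Uhlmann's theorem.} For vectors $\ket u^{XY}$ and $\ket v^{XY'}$,
not necessarily normalized, there is an isometry $W^{Y\to Y'G}$ with
\begin{equation}\label{eq:uhlmann}
 \bigl\|W\ket u-\ket v\ket0^G\bigr\|^2\le\|u^X-v^X\|_1.
\end{equation}

We use the following special case of the one-shot decoupling theorem.

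\begin{lemma}[\cite{Dupuis,DBWR}]\label{lem:decouple}
Let $\psi^{XY}\ge0$ satisfy $\Tr\psi\le1$ and
$\psi\le\alpha\,I^X\ot\tau^Y$ for some state $\tau$. Suppose that
$|X_1||X_2|\le|X|$. Let $S^{X\to X_1X_2}$ be a Haar-random unitary
followed by a fixed co-isometry, multiplied by
$\sqrt{|X|/(|X_1||X_2|)}$. Then
\[
 \mathbb E\,\Bigl\|\Tr_{X_2}S\psi S^\dag-\frac{I}{|X_1|}\ot\psi^Y\Bigr\|_1
 \le\sqrt{\alpha|X_1|/|X_2|}.
\]
\end{lemma}

Since $\mathbb E\,S^\dag S=I$, changing $\psi$ by $\epsilon$ in trace norm
changes the left side by at most $2\epsilon$. We may therefore insert
typical projectors before checking the hypothesis.

\subsection{Coding with a prescribed environment}\label{sec:code}

We need a form of the father protocol in which everything left behind
depends on $\sigma$ only through $\hat\cM(\sigma)$. For each state $\xi$
on $E'$, fix a purification $\ket{\Xi_\xi}^{E'\bar E'}$.

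\begin{lemma}\label{lem:code}
Fix $\sigma$ and $\eta>0$, and put $\xi=\hat\cM(\sigma)$. For each large
$m$ let $j,k\ge0$ be integers with
\[
 j+k\le m(H(\sigma)-\eta),\qquad j-k\le m(a'(\sigma)-H(\xi)-\eta).
\]
Using local isometries, $k$ ebits and $V^{\ot m}$, Alice and Bob can
implement on $j$ qubits an isometry that is within $o(1)$ in operator
norm of
\[
 \ket v^{\rm Alice}\longmapsto
 \ket v^{\rm Bob}\ot\ket{\Xi_\xi}^{\ot m}\ot\ket0.
\]
Here Bob holds $\bar E'^m$, and $\ket0$ is the state of all local work
registers.
\end{lemma}

\begin{IEEEproof}
Take $\delta=\eta/3$, $\ket\phi=\ket{\phi_\sigma}^{\ot m}$ and
$\ket\psi=V^{\ot m}\ket\phi$. The $R^m$ marginal of $P^R\ket\phi$ is at
most $2^{-m(H(\sigma)-\delta)}I$. The $R^mE'^m$ marginal of
$P^{B'}P^{E'}\ket\psi$ is at most
\[
 2^{-m(a'(\sigma)-\delta)}I\ot P^{E'}\le
 2^{-m(a'(\sigma)-H(\xi)-2\delta)}\,I\ot\frac{P^{E'}}{\Tr P^{E'}}.
\]
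Let $M$ consist of $j+1$ qubits and $K$ of $k$ qubits. Apply
Lemma~\ref{lem:decouple} twice with the same random map $S^{R^m\to MK}$.
The first time take $X_1=MK$, with $X_2$ and $Y$ trivial. The second time
take $X_1=M$, $X_2=K$ and $Y=E'^m$. Both expected errors vanish. So for
some $S$ the vector $\ket u=S\ket\phi$ satisfies
\[
 \Bigl\|u^{MK}-\frac I{|M||K|}\Bigr\|_1=o(1),\qquad
 \Bigl\|(V^{\ot m}uV^{\dag\ot m})^{ME'^m}
        -\frac I{|M|}\ot\xi^{\ot m}\Bigr\|_1=o(1).
\]

Regard $M$ as a reference for the message and $K$ as Bob's halves of the
ebits. By \eqref{eq:uhlmann}, the first estimate gives an encoder that
takes $\ket{\Phi_{j+1}}\ket{\Phi_k}$ close to $\ket u\ket0$. The second
gives a decoder on $B'^mK$ that takes $V^{\ot m}\ket u$ close to
$\ket{\Phi_{j+1}}\ket{\Xi_\xi}^{\ot m}\ket0$.

Thus the difference $D$ between the actual and ideal isometries on $j+1$
qubits satisfies $2^{-j-1}\Tr D^\dag D=o(1)$. The $2^j$ smallest
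eigenvalues of $D^\dag D$ are at most twice this mean. Restrict the
message to the span of their eigenvectors, and let Bob rotate that
subspace back to $j$ qubits.
\end{IEEEproof}

\subsection{State splitting in one branch}\label{sec:split}

Fix $\delta>0$. For a label $y=(t,\lambda)$ define
\[
 T_y=(\Pi_\lambda^{B^n}\ot Q_t^{E^n})\,U^{\ot n},\qquad
 \Lambda_y=(T_y^\dag T_y)^{1/2}.
\]
Let $\omega_t$ be the estimate belonging to $t$, and put
\[
 \cS_y=\{\rho:\ |a(\rho)-H_\lambda|\le\delta,\ \
 \|\hat\cN(\rho)-\omega_t\|_1\le\delta\}.
\]
For a feedback simulation there is no tomography: $t$ takes one value,
$Q_t=I$, and the second condition is omitted. In both cases
$\sum_y\Lambda_y^2=I$, and $T_y$ intertwines the permutations of the
input and output. If $\rho\notin\cS_y$, then
$\|T_y\ket{\phi_\rho}^{\ot n}\|$ is negligible.

\begin{lemma}\label{lem:split}
Let $n$ be large. Let $j\ge0$ and $k\ge-j$ be integers such that
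\[
 j+k\ge n(a(\rho)+3\delta),\qquad j-k\ge n(b(\rho)+3\delta)
 \qquad\text{for all }\rho\in\cS_y.
\]
Using local isometries, $j$ forward qubits and $k$ ebits, Alice and Bob
can implement an isometry $W^{A^n\to B^nE^nG}$ such that
$\Tr\zeta D^\dag D$ is negligible, where
$D=W\Lambda_y-T_y\ot\ket0^G$. Bob holds $B^n$, Alice holds $E^n$, and $G$
consists of local work registers. If $k<0$, the protocol creates $-k$
ebits instead of consuming any.
\end{lemma}

\begin{IEEEproof}
If $k<0$, spend $-k$ qubits on distributing ebits and apply the lemma to
the pair $(j+k,0)$. This is allowed because $a\ge b$. So assume $k\ge0$.

Purify $\zeta$ as
$\ket\phi=\sum_i\sqrt{c_i}\ket i^J\ket{\phi_{\rho_i}}^{\ot n}$. If
$\cS_y$ is empty, then $\|T_y\ket\phi\|=\|\Lambda_y\ket\phi\|$ is
negligible and any protocol will do. Otherwise let $\beta$ be the maximum
of $b$ on $\cS_y$, and put
\[
 \ket u=\sum_{i:\,\rho_i\in\cS_y}\sqrt{c_i}\,\ket i\,
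 P_i^RP_i^E\ket{\psi_{\rho_i}}^{\ot n}.
\]
The vector $(\Pi_\lambda\ot Q_t)\ket u$ is negligibly far from
$T_y\ket\phi$.

The $R^nB^n$ marginal of $P_i^RP_i^E\ket{\psi_{\rho_i}}^{\ot n}$ is at
most $2^{-n(H(\hat\cN(\rho_i))-\delta)}P_i^R\ot I$. For any $N$ vectors we
have $\sum_{i,i'}\ket{v_i}\bra{v_{i'}}\le N\sum_i\ket{v_i}\bra{v_i}$.
Together with the bound on $\Tr P_i^R$, this gives
\[
 u^{JR^nB^n}\le\poly(n)\,2^{n(\beta+2\delta)}\,\tau^{JR^n}\ot I^{B^n}
\]
for some state $\tau$. The same bound holds after $\Pi_\lambda\ot Q_t$ is
applied to $\ket u$.

By \eqref{eq:schur}, $\Tr\Pi_\lambda\le2^{j+k}$. Embed the range of
$\Pi_\lambda$ in $KM$, where $K$ has $k$ qubits and $M$ has $j$. Apply
Lemma~\ref{lem:decouple} with $X=KM$, $X_1=K$, $X_2=M$ and $Y=JR^n$. Its
right side is at most $\poly(n)2^{-n\delta/2}$. So there is an isometry
$S$ from the range of $\Pi_\lambda$ into $KM$ such that $ST_y\ket\phi$
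and $\Lambda_y\ket\phi\ot\ket{\Phi_k}$ have negligibly different
marginals on $JR^nK$. In the second vector, $K$ denotes Bob's halves of
the ebits.

By \eqref{eq:uhlmann}, Alice has an isometry that turns the second vector
into the first, with her work register in $\ket0$, up to a negligible
error. She sends $M$. Bob applies an isometry that maps $S\ket v$ to
$\ket v\ket0$ for every $\ket v$ in the range of $\Pi_\lambda$. Then
$\|D\ket\phi\|^2=\Tr\zeta D^\dag D$ is negligible.
\end{IEEEproof}

\subsection{Running the protocols in superposition}\label{sec:superpose}

Fix $0<r_0<r_1<r$. We show that $F(r_1)\ge F(r_0)$ and that
$\liminf_nF_n(r)\ge F(r_0)$. We may assume $F(r_0)>0$.

\subsubsection{Creating slack}
Let $\sigma_0$ attain $C_E(\cM)$, and put $s=(r_1-r_0)C_E(\cM)/2>0$.
Suppose that $z=(\xi,x)$ serves $\rho$ at cost $r_0$ by means of
$\sigma$. Define
\[
 \sigma^+=\frac{r_0\sigma+(r_1-r_0)\sigma_0}{r_1},\qquad
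 \xi^+=\hat\cM(\sigma^+),\qquad
 x^+=x-\frac{r_1-r_0}2\bigl(a'(\sigma_0)-b'(\sigma_0)\bigr).
\]
The pair $(\xi^+,x^+)$ depends only on $z$. By concavity,
\begin{equation}\label{eq:slack}
 a(\rho)+s\le r_1a'(\sigma^+)+x^+,\qquad
 b(\rho)+s\le r_1b'(\sigma^+)-x^+.
\end{equation}
In particular $F$ is nondecreasing.

\subsubsection{Reduction to finitely many settings}
Say that a state $\nu$ \emph{covers} $\rho$ if $a(\rho)<a(\nu)+s/4$ and
$b(\rho)<b(\nu)+s/4$. By compactness, each fibre is covered by a finite
subset of itself, which we call its \emph{net}. Settings can serve only
finitely many different subsets of a net, so the minimax theorem for
finite games applies. It gives a finitely supported distribution $\mu$ on
settings such that, for each $\nu$ in the net,
\begin{equation}\label{eq:mu}
 \mu\{z:\ z\text{ serves }\nu\text{ at cost }r_0\}\ge F(r_0).
\end{equation}

In the non-feedback case, consider the net of the fibre over $\omega$.
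The inputs that it fails to cover form a compact set, whose image under
$\hat\cN$ omits $\omega$. So the net covers every $\rho$ for which
$\hat\cN(\rho)$ lies in some open neighbourhood of $\omega$. Finitely
many of these neighbourhoods cover the set of possible environment
states. Choose $\delta<s/20$ so that $2\delta$ is less than a Lebesgue
number of this cover. Then, for each $t$, one of the finitely many nets
covers all $\rho$ with $\|\hat\cN(\rho)-\omega_t\|_1\le\delta$. Assign
this net to $t$, and call its distribution $\mu_t$. In the feedback case
there is only one net, and any $\delta<s/20$ will do.

For $y=(t,\lambda)$, choose a point $\nu_y$ of the net assigned to $t$
that covers a maximizer of $b$ on $\cS_y$. If $\cS_y$ is empty, choose any
point of that net. Since $a$ varies by at most $2\delta$ on $\cS_y$,
\begin{equation}\label{eq:net}
 a(\rho)\le a(\nu_y)+s/4+2\delta,\qquad b(\rho)\le b(\nu_y)+s/4
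 \qquad(\rho\in\cS_y).
\end{equation}
Let $Z_y$ be the set of settings in the support of $\mu_t$ that serve
$\nu_y$ at cost $r_0$. By \eqref{eq:mu}, $\mu_t(Z_y)\ge F(r_0)$.

\subsubsection{Counting qubits and ebits}
Put $m=\lfloor r_1n\rfloor$. For $z\in Z_y$, take $\sigma^+$ as in
\eqref{eq:slack} for the pair $(\nu_y,z)$. These states can be drawn from
a finite list that does not depend on $n$. With $a'$ and $b'$ evaluated
at $\sigma^+$, define
\begin{align*}
 j&=\bigl\lfloor n\bigl(r_1(a'+b')-s\bigr)/2\bigr\rfloor, &
 k'&=\bigl\lfloor nr_1\bigl(H(\xi^+)-(a'-b')/2\bigr)\bigr\rfloor,\\
 \kappa_z&=\bigl\lfloor n\bigl(r_1H(\xi^+)+x^+\bigr)\bigr\rfloor, &
 k&=\kappa_z-k'.
\end{align*}
Adding the inequalities \eqref{eq:slack} shows that $j\ge0$. Also
$k'\ge0$, because $H(\xi^+)-(a'-b')/2=\frac12I(R;E')$. Up to terms of
size $O(1)$,
\begin{align*}
 j+k'&=mH(\sigma^+)-ns/2, & j-k'&=m(a'-H(\xi^+))-ns/2,\\
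 j+k&=n(r_1a'+x^+-s/2), & j-k&=n(r_1b'-x^+-s/2).
\end{align*}
By the first line, Lemma~\ref{lem:code} applies to $(j,k')$. By the
second line, \eqref{eq:slack}, \eqref{eq:net} and $5\delta<s/4$,
Lemma~\ref{lem:split} applies to $(j,k)$ for large $n$.

We use the code to carry the message of the splitting protocol. The net
consumption is $k+k'=\kappa_z$ ebits, \emph{which depends only on $z$}.

\subsubsection{The protocol}
Alice and Bob start with a store of $L=O(n)$ ebits, enough for every
branch. Registers whose size depends on the branch are padded with
$\ket0$.
\begin{enumerate}
\item Alice applies to her input the isometry
\[
 \sum_y\sum_{z\in Z_y}\sqrt{\frac{\mu_t(z)}{\mu_t(Z_y)}}\
 \ket{y,z}\ot\Lambda_y.
\]
\item Controlled on $(y,z)$, she applies the encoder of
Lemma~\ref{lem:split} and then that of Lemma~\ref{lem:code}. She moves her
halves of the remaining ebits to the first $L-\kappa_z$ positions of her
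store.
\item She uses $\cM^{\ot m}$. She also sends the register $(y,z)$ to Bob
and keeps no copy.
\item Controlled on $(y,z)$, Bob applies the two decoders and arranges his
store in the same way.
\item Bob erases $\lambda$ by subtracting from it, coherently, the label
of the subspace $\Pi_\lambda$ in which $B^n$ lies.
\end{enumerate}
The register $(y,z)$ has $O(\log n)$ qubits. The remaining
$\lfloor rn\rfloor-m$ uses of $\cM$ transmit it with vanishing
diamond-norm error, by Lemma~\ref{lem:code} for $\sigma_0$ and with
separate ebits. We treat this transmission as exact. We also replace each
of the finitely many codes by its ideal isometry, at a further error of
$o(1)$.

If the splitting were exact, the protocol would implement the isometry
\begin{equation}\label{eq:ideal}
 \sum_{y=(t,\lambda)}\ket t\ot T_y\ot\ket{\vartheta_y},\qquad
 \ket{\vartheta_y}=\sum_{z\in Z_y}
 \sqrt{\frac{\mu_t(z)}{\mu_t(Z_y)}}\,\ket{g_z}.
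\end{equation}
Here the vectors
$\ket{g_z}=\ket z\ket{\Xi_{\xi^+}}^{\ot m}\ket{\Phi_{L-\kappa_z}}\ket0$
are orthonormal and do not depend on $y$. Let $D$ be the difference
between the protocol and \eqref{eq:ideal}, and put $\Delta=D^\dag D$.
Before the last step, which is unitary, the branches $(y,z)$ are
orthogonal. So Lemma~\ref{lem:split} shows that $\Tr\zeta\Delta$ is
negligible. Also $0\le\Delta\le4I$.

To handle all inputs, let Alice apply a shared random permutation $\pi$
to the input, and let the parties undo it on their outputs. This leaves
\eqref{eq:ideal} unchanged and replaces $\Delta$ by $\pi^\dag\Delta\pi$.
By \eqref{eq:post}, the mean of this operator has negligible norm. Now
sample $2^{\lceil n\log(2|A|)\rceil}$ permutations independently. The
expected squared Hilbert--Schmidt distance between their average and the
mean is at most $16\cdot2^{-n}$. So for some list of this length the
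average has negligible norm. The parties choose from the list by
measuring $O(n)$ further ebits. On every input, their output is then
within $o(1)$ in trace distance of the output of \eqref{eq:ideal}.

\subsubsection{The fidelity}
Let $\ket\varphi$ be any pure state of $A^n$ and a reference, and put
$\ket{\vartheta_t}=\sum_z\sqrt{\mu_t(z)}\ket{g_z}$. The vector
\[
 \sum_t\ket t\ot Q_tU^{\ot n}\ket\varphi\ot\ket{\vartheta_t}
\]
purifies $\cT^{\ot n}(\varphi)$. Its overlap with the output of
\eqref{eq:ideal} is
\[
 \sum_y\|T_y\ket\varphi\|^2\,\langle\vartheta_t|\vartheta_y\rangle
 =\sum_y\|T_y\ket\varphi\|^2\sqrt{\mu_t(Z_y)}\ \ge\ \sqrt{F(r_0)}.
\]
This proves the lower bound in \eqref{eq:main}, using $O(n)$ ebits.

\subsection{Converses and strong converses}\label{sec:converse}

Fix finitely many states $\rho_i$ in one fibre, with probabilities $p_i$.
Put
\[
 F_p=\max_z\,p\{i:\ z\text{ serves }\rho_i\text{ at cost }r\}.
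\]
We construct an input and a test that the target passes with probability
$1-o(1)$, and that every protocol of cost $r$ passes with probability at
most $F_p+o(1)$. Taking the infimum over $p$ then gives both the upper
bound in \eqref{eq:main} and the diamond-norm bound in (b).

Let $\delta>0$ and $\delta'=(2r+3)\delta$. Say that $(\xi,x)$
\emph{nearly serves} $\rho$ if some $\sigma$ has
$\|\hat\cM(\sigma)-\xi\|_1\le\delta$ and satisfies the two inequalities of
\eqref{eq:serve} up to $2\delta'$. These inequalities confine $x$ to a
bounded interval. By compactness, a set of inputs that is nearly served
by a common setting for every $\delta$ is served by a common setting. The
$\rho_i$ have finitely many subsets, so we may fix $\delta$ such that
\begin{equation}\label{eq:nearly}
 p\{i:\ z\text{ nearly serves }\rho_i\}\le F_p\qquad\text{for all }z.
\end{equation}

For a vector $v$ and a bipartition $X{:}Y$, let $\|v\|_{1,X:Y}$ be the sum
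of the Schmidt coefficients and $\|v\|_{\infty,X:Y}$ the largest one.
These are the trace norm and the operator norm of $v$ viewed as a matrix,
so $|\langle u|v\rangle|\le\|u\|_1\|v\|_\infty$. The next lemma lets us
apply a test that acts on both sides of a bipartition.

\begin{lemma}\label{lem:norm}
For an operator $Y^{RB\to\bar E}$ and a vector $\ket v^{RXBE_B}$,
\[
 \|Yv\|_{1,\,X:\bar EE_B}\le
 \|\Tr_RY^\dag Y\|^{1/2}\,\|v\|_{1,\,RX:BE_B}.
\]
\end{lemma}

\begin{IEEEproof}
By the Schmidt decomposition and the triangle inequality, it suffices to
treat a product $\ket f^{RX}\ket g^{BE_B}$ of unit vectors. Define
$Y_g^{R\to\bar EE_B}$ by $Y_g\ket u=Y(\ket u\ket g)$. As a matrix, $Yv$ is
the product of $Y_g$ and $f$. Its trace norm is therefore at most the
product of their Hilbert--Schmidt norms. That of $f$ is 1, and
$\|Y_g\|_2^2=\bra g(\Tr_RY^\dag Y\ot I)\ket g$.
\end{IEEEproof}

\subsubsection{The test}
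Write $\ket{\phi_i}=\ket{\phi_{\rho_i}}^{\ot n}$ and
$\ket{\psi_i}=U^{\ot n}\ket{\phi_i}$, with typical projectors $P_i^R$,
$P_i^B$ and $P_i^E$.

In the non-feedback case, all the $\psi_i$ have the same marginal
$\omega^{\ot n}$ on $E^n$. Let $\ket\Omega^{\bar EE^n}$ be a minimal
purification of it. Then $\ket{\psi_i}=W_i\ket\Omega$ for isometries
$W_i^{\bar E\to R^nB^n}$. Put
\[
 Y_i=P^{\bar E}W_i^\dag P_i^B,\qquad h=H(\omega),\qquad\tilde R=R^n.
\]
In the feedback case, let $\bar E$ be trivial and $\ket\Omega=1$, and put
\[
 Y_i=\bra{\psi_i}P_i^BP_i^E,\qquad h=0,\qquad\tilde R=R^nE^n.
\]
In both cases $Y_i$ is a contraction from $\tilde RB^n$ to $\bar E$, and
$Y_iP_i^R\ket{\psi_i}$ is negligibly far from $\ket\Omega$. Furthermore,
\begin{equation}\label{eq:Y}
 \|\Tr_{\tilde R}Y_i^\dag Y_i\|\le2^{n(h-a(\rho_i)+2\delta)}.
\end{equation}
This follows from $P_i^B\psi_i^{B^n}P_i^B\le2^{-n(a(\rho_i)-\delta)}I$. In
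the non-feedback case we also use
$W_iP^{\bar E}W_i^\dag\le2^{n(h+\delta)}\psi_i^{R^nB^n}$.

The input is $\sum_i\sqrt{p_i}\ket i\ket{\phi_i}$, where $i$ belongs to
the reference. The test is $Y^\dag Y$, with
$Y=\sum_i\sqrt{p_i}\bra i\ot Y_iP_i^R$. It is valid because
$YY^\dag\le I$. The target passes with probability
$\|\sum_ip_iY_iP_i^R\ket{\psi_i}\|^2=1-o(1)$.

\subsubsection{Decomposition of the resource}
Let $m=\lfloor rn\rfloor$. We may take $\sum_t\ket t\ot Q_tV^{\ot m}$ as
the isometric extension of $\cM^{\ot m}$, where $Q_t$ now acts on $E'^m$
and has estimate $\xi_t$. For $w=(\lambda_A,\lambda_B,\lambda_E,t)$ put
\[
 V_w=(\Pi_{\lambda_B}\ot\Pi_{\lambda_E}Q_t)\,V^{\ot m}\,\Pi_{\lambda_A}.
\]
There are $\poly(n)$ labels $w$, and summing over the three partitions
gives $Q_tV^{\ot m}$. Call $w$ \emph{typical} if some state $\sigma_w$
makes each of
\[
 |H_{\lambda_A}-H(\sigma_w)|,\quad
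 |H_{\lambda_B}-a'(\sigma_w)|,\quad
 |H_{\lambda_E}-H(\hat\cM(\sigma_w))|,\quad
 \|\xi_t-\hat\cM(\sigma_w)\|_1
\]
at most $\delta$.

If $w$ is not typical, then $\|V_w\|$ is negligible. The argument is the
one used for joint types in \cite{BDHSW}. The projector $\Pi_{\lambda_A}$
commutes with $\sigma^{\ot m}$, and $\Pi_{\lambda_E}$ commutes with $Q_t$.
So $\Tr V_w\sigma^{\ot m}V_w^\dag$ is at most the probability of each of
the four labels taken separately. For every $\sigma$, one of these
probabilities is negligible. Now apply \eqref{eq:post} to the invariant
operator $V_w^\dag V_w$.

If $w$ is typical, then \eqref{eq:schur} gives
\begin{equation}\label{eq:Vw}
 \Tr\Pi_{\lambda_B}\le\poly(n)\,2^{m(a'(\sigma_w)+\delta)},\qquad
 \|\Tr_{B'^m}V_wV_w^\dag\|\le\poly(n)\,2^{m(b'(\sigma_w)+2\delta)}.
\end{equation}
For the second bound, note that $\Tr_{B'^m}V_wV_w^\dag$ is
permutation-invariant, is supported on $\Pi_{\lambda_E}$, and has trace at
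most $\Tr\Pi_{\lambda_A}$.

\subsubsection{Two bounds on the discarded state}
Consider any protocol, and let $k$ be its number of ebits. Extend the
operations of Alice and Bob to isometries $\mathsf A$ and $\mathsf B$,
with discarded systems $E_A$ and $E_B$. Put $X=E_AE'^m$ and
\[
 \ket{v_{i,w}}=\mathsf B\,V_w\,\mathsf A\,
   \bigl(P_i^R\ket{\phi_i}\ot\ket{\Phi_k}\bigr),\qquad
 \ket{\gamma_{i,w}}=Y_i\ket{v_{i,w}}.
\]
Also put $\ket{\gamma_i}=\sum_w\ket t\ket{\gamma_{i,w}}$, where $t$ is the
last entry of $w$, and $\ket\gamma=\sum_ip_i\ket{\gamma_i}$. All these
vectors have norm at most 1. The protocol passes the test with
probability $\|\gamma\|^2$.

We claim that, for typical $w$ and large $n$,
\begin{align}
 \|\gamma_{i,w}\|_{1,\,X:\bar EE_B}^2
 &\le2^{\,k+nh+n(ra'(\sigma_w)-a(\rho_i)+\delta')},\label{eq:one}\\
 \|\gamma_{i,w}\|_{\infty,\,X:\bar EE_B}^2
 &\le2^{-k-nh+n(rb'(\sigma_w)-b(\rho_i)+\delta')}.\label{eq:inf}
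\end{align}

Across $\tilde RX:B^nE_B$, the vector $v_{i,w}$ has Schmidt rank at most
$2^k\Tr\Pi_{\lambda_B}$. This number bounds the square of its $1$-norm. So
\eqref{eq:one} follows from Lemma~\ref{lem:norm}, \eqref{eq:Y} and
\eqref{eq:Vw}.

For \eqref{eq:inf}, observe that Alice's marginal of
$P_i^R\ket{\phi_i}\ket{\Phi_k}$ is at most
$2^{-k-n(H(\rho_i)-\delta)}I$. The same bound holds after $\mathsf A$.
Applying $V_w$ and tracing out $B'^m$, we obtain
\[
 \|v_{i,w}\|_\infty^2\le
 2^{-k-n(H(\rho_i)-\delta)}\,\|\Tr_{B'^m}V_wV_w^\dag\|
\]
for the bipartition that has $R^nB^nE_B$ on one side.

In the non-feedback case, $Y_i$ is a contraction on that side, and
$H(\rho_i)=b(\rho_i)+h$. With \eqref{eq:Vw} this gives \eqref{eq:inf}. In
the feedback case, take unit vectors $\ket f^X$ and $\ket g^{E_B}$. The
overlap of $\gamma_{i,w}$ with $\ket f\ket g$ equals the overlap of
$v_{i,w}$ with $P_i^BP_i^E\ket{\psi_i}\ket f\ket g$. The latter vector has
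Schmidt rank at most $\Tr P_i^E$ across $E^nX:R^nB^nE_B$. Thus the bound
on the squared norm grows by a factor of at most
$2^{n(H(\hat\cN(\rho_i))+\delta)}$, which again gives \eqref{eq:inf}.

\subsubsection{Extracting a distribution of settings}
Write $\ket\gamma=\sum_t\ket t\ket{\gamma^t}$. Take a Schmidt
decomposition of each $\gamma^t$ across $X:\bar EE_B$, with the
coefficients in decreasing order. For $\ell\ge0$, let $\gamma^{t,\ell}$ be
the sum of the terms numbered $2^\ell,\dots,2^{\ell+1}-1$. The $u$th
coefficient is at most $u^{-1/2}$, so
\[
 \|\gamma^{t,\ell}\|_\infty\le2^{-\ell/2},\qquad
 \|\gamma^{t,\ell}\|_1\le2^{\ell/2}.
\]
Assign to $(t,\ell)$ the setting $(\xi_t,x_\ell)$, where
$x_\ell=h+(k-\ell)/n$. For a typical $w$ with last entry $t$,
\eqref{eq:one} and \eqref{eq:inf} give
\begin{equation}\label{eq:overlap}
 \frac2n\log|\langle\gamma^{t,\ell}|\gamma_{i,w}\rangle|\le\delta'+
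 \min\bigl\{ra'(\sigma_w)+x_\ell-a(\rho_i),\
            rb'(\sigma_w)-x_\ell-b(\rho_i)\bigr\}.
\end{equation}

Let $G_i$ be the set of pairs $(t,\ell)$ whose setting nearly serves
$\rho_i$. If $(t,\ell)\notin G_i$, the minimum in \eqref{eq:overlap} is
less than $-2\delta'$. For fixed $w$, the sum of the overlaps over these
$\ell$ is bounded by two geometric series of ratio $2^{-1/2}$. It is
therefore $O(2^{-n\delta'/2})$, however large $k$ is. The labels $w$ that
are not typical contribute a vector of negligible norm to $\gamma_i$.
Hence
\[
 |\langle\gamma|\gamma_i\rangle|\le
 \Bigl(\sum_{(t,\ell)\in G_i}\|\gamma^{t,\ell}\|^2\Bigr)^{1/2}+o(1).
\]
Average over $i$, and use concavity of the square root and
\eqref{eq:nearly}:
\[
 \|\gamma\|^2\le
 \Bigl(\sum_{t,\ell}\|\gamma^{t,\ell}\|^2\,
       p\{i:(t,\ell)\in G_i\}\Bigr)^{1/2}+o(1)
 \le\sqrt{F_p}\,\|\gamma\|+o(1).
\]
Thus $\|\gamma\|^2\le F_p+o(1)$, uniformly over protocols. This completes
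the proof of part (b).

\subsubsection{Parts (a) and (c)}
The settings that serve a given $\rho$ at cost $r$ form a compact set.
This set is convex, because $a'$ and $b'$ are concave, and it lies in an
affine space of dimension $|E'|^2$.

If every fibre has a common setting, then $F(r)=1$, and
Sec.~\ref{sec:superpose} gives \eqref{eq:RI} with a finite rate of ebits.
Conversely, \eqref{eq:RI} and (b) imply that $F(r')=1$ for every $r'>r$.
Every finite subset of a fibre then has a common setting at each cost
$r'>r$. By compactness it has one at cost $r$. The finite intersection
property gives a common setting for the whole fibre. This proves (a).

If some fibre has no common setting, then by Helly's theorem some
$|E'|^2+1$ or fewer of its members have none. The uniform distribution on
them gives the first claim of (c). Adding the inequalities in
\eqref{eq:serve} shows that no setting serves an input attaining
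$C_E(\cN)$ when $rC_E(\cM)<C_E(\cN)$. Finally, suppose that
$rC_E(\cM)>C_E(\cN)$. By means of $\sigma_0$, each $\rho$ is served for
all $x$ in an interval of length at least $rC_E(\cM)-C_E(\cN)$. These
intervals lie in a bounded range, so one finite grid meets them all.
Hence $F(r)>0$, and Theorem~\ref{thm:main} is proved.

\subsection{The clueless Eve channel and its relatives}
\label{sec:examples}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:clueless}]
For a $d\times d$ unitary $G$, the isometry of $\cN_d$ intertwines
$1\oplus G$ with $(1\oplus\bar G)\ot G$. By concavity, averaging an input
over $G$ cannot decrease $a$ or $b$. The averaged states are
\[
 \rho_u=u\ket0\bra0+\frac{1-u}d\sum_{i=1}^d\ket i\bra i,\qquad0\le u\le1.
\]
They all have environment state $I/d$. With $H_2$ the binary entropy,
\[
 a(\rho_u)=H_2(u)+u\log d,\qquad b(\rho_u)=H_2(u)-u\log d.
\]
In particular $C_E(\cN_d)=2$. Since the averaged states lie in one fibre,
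we may restrict both channels to them in Theorem~\ref{thm:main}(a).

The pairs that lie coordinatewise below some $(a(\rho_u),b(\rho_u))$ form
a closed convex set. For $|\theta|\le1$, its support function in the
direction $(\frac{1+\theta}2,\frac{1-\theta}2)$ is
\[
 \max_u\,\bigl(H_2(u)+\theta u\log d\bigr)=\log(1+d^\theta)
 =f_d(\theta)+\frac\theta2\log d,
\]
where $f_d(\theta)=\log(d^{\theta/2}+d^{-\theta/2})$. So the condition in
(a) is that, for some $x$ and all $|\theta|\le1$,
\[
 f_d(\theta)\le rf_{d'}(\theta)
 +\theta\Bigl(x+\frac r2\log d'-\frac12\log d\Bigr).
\]
Both $f_d$ and $f_{d'}$ are even. Hence such an $x$ exists exactly when
$f_d\le rf_{d'}$ on $[0,1]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:parameters}]
Fix an integer $L\ge2$, put $c=\log(L+1)$, and choose an integer $D>2c$.
Let $E$ consist of $DL^2$ qubits. For $0\le j\le L$, define an isometry
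from $A_j$ to $B_jE$ as follows. It passes $Dj(L-j)$ input qubits to
$B_j$, creates $DjL$ Bell pairs between $B_j$ and $E$, and fills the rest
of $E$ with the remaining input qubits. For $J\subseteq\{0,\dots,L\}$,
these maps combine into an isometry from $\bigoplus_{j\in J}A_j$ to
$(\bigoplus_{j\in J}B_j)\ot E$. Call the resulting channel $\cK_J$. It has
nonzero capacity when $|J|\ge2$.

The maximally mixed states of the blocks $A_j$ lie in one fibre. Their
values of $a$ and $b$ are
\[
 a_j=Dj(2L-j),\qquad b_j=-Dj^2.
\]
For an arbitrary input with block weights $p_j$, dephasing the block label
of the output cannot decrease $H(B)$ or $H(B|E)$. Within block $j$ these
entropies are at most $a_j$ and $b_j$. Therefore
\begin{equation}\label{eq:blocks}
 a\le c+\sum_jp_ja_j,\qquad b\le c+\sum_jp_jb_j.
\end{equation}

For $0<i<L$, let $\cM^{(i)}=\cK_{\{0,\dots,L\}\setminus\{i\}}$ and
$\cN^{(i)}=\cK_{\{0,i,L\}}$. If $i\ne i'$, then $\cM^{(i)}$ simulates
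$\cN^{(i')}$ exactly, by restriction of the input.

Suppose that $\cM^{(i)}$ simulates $\cN^{(i)}$ at cost 1. By
Theorem~\ref{thm:main}(a), one setting $(\xi,x)$ serves the maximally
mixed states of $A_0$, $A_i$ and $A_L$. Since $a_L=\max_ja_j$ and
$b_0=\max_jb_j$, serving blocks $L$ and $0$ forces $|x|\le c$ by
\eqref{eq:blocks}. Serving block $i$ then gives weights $p_j$, with
$p_i=0$, such that
\[
 a_i\le2c+\sum_jp_ja_j,\qquad b_i\le2c+\sum_jp_jb_j.
\]
However,
\[
 \frac iL\,a_j+\Bigl(1-\frac iL\Bigr)b_j=D\bigl(i^2-(i-j)^2\bigr).
\]
So the two inequalities imply $D\le2c$, a contradiction.

Now suppose that $f_1,\dots,f_k$ characterize simulation at cost 1. For
each $i$, some $f_s$ has $f_s(\cM^{(i)})<f_s(\cN^{(i)})$. The same $s$
cannot work for two indices $i\ne i'$, since then
\[
 f_s(\cM^{(i)})<f_s(\cN^{(i)})\le f_s(\cM^{(i')})
 <f_s(\cN^{(i')})\le f_s(\cM^{(i)}).
\]
Thus $k\ge L-1$, and $L$ was arbitrary.
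\end{IEEEproof}

\section{Conclusion}

With unlimited ebits and no other communication, a channel enters the
simulation problem only through the pairs $(H(B),H(B|E))$ that it
produces, grouped by the state of its environment. The same data describe
it as a resource and as a target. When the resource has nonzero capacity,
they determine the optimal rate and, outside a countable set of rates,
the limiting fidelity.

Several questions remain. We have not determined the limiting fidelity at
a jump of $F$. When $0<F(r)<1$, we have not determined the limiting
diamond-norm error. Our converse uses the fact that all inputs to $\cM$
can be prepared at once, so it does not cover back-communication or a
resource channel with coherent feedback. Finally, we have not minimized
the number of ebits. That tradeoff contains the unassisted quantum
capacity of $\cM$, for which no general single-letter formula is known.

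\end{document}
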